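# A Short Proof of the Asymptotic Theorem for Cross-validated Targeted Maximum Likelihood Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the theorem of Zheng and van der Laan (2010) on asymptotic linearity and efficiency of the cross-validated targeted maximum likelihood estimator. We give a self-contained proof under their entropy condition, with no smoothness assumption on the fluctuation. It consists of one identity and one lemma, whose proof reduces to a finite set of vectors. The theorem involves only the fluctuation that is actually selected, and on a doubled validation sample only finitely many fluctuations can be selected. No theorem of empirical process theory is invoked.

The same proof covers the partially targeted and the iterative estimators. For the additive causal effect we give a direct argument that treats both loss functions at once. We also make explicit two conditions on the remainder and on consistency that the original proof uses tacitly. Each is implied by the original conclusions, and examples show that neither can be omitted.

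## 1 Introduction.

Statistical analyses increasingly use machine learning to fit the parts of the data distribution on which a target parameter depends. The resulting confidence intervals rest on an asymptotic expansion, so it is useful to have a derivation of that expansion that can be checked in full.

Targeted maximum likelihood estimation (TMLE), due to van der Laan and Rubin (2006), updates an initial fit along a parametric fluctuation. Zheng and van der Laan (2010), referred to below as ZvdL, compute the initial fits on training samples and select a single fluctuation parameter $\epsilon_n$ from the pooled validation samples. Their Theorem 1 shows that this cross-validated TMLE (CV-TMLE) satisfies

$$\hat\Psi-\psi_0=(P_n-P_0)IC+R_n+o_P(1/\sqrt n),$$

with an explicit remainder $R_n$ and no restriction on the complexity of the initial estimators.

The difficulty is that $\epsilon_n$ depends on the validation data. The conditional Chebyshev argument for sample splitting (Schick (1986), Chernozhukov et al. (2018)) therefore does not suffice. ZvdL bound a supremum over $\epsilon$ by Theorem 2.14.1 of van der Vaart and Wellner (1996). Bibaut and van der Laan (2017) and Levy (2018) reuse their lemma, and Karim (2026) also handles the pooled fluctuation by a maximal inequality. The cited theorem rests on symmetrization for outer expectations, a measurability condition on the class, Orlicz norm inequalities, and chaining for separable processes.

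We work with the selected function instead of the supremum. If each of the $m$ validation observations is given an independent twin, there are $2^m$ samples to choose from, and hence at most $2^m$ selected functions. The machinery above is then replaced by Jensen's inequality, the bound $\cosh x\le e^{x^2/2}$, and a recursion that terminates.

These ingredients are not new. The double sample goes back to Vapnik and Chervonenkis (1971), and we use it as Steinke and Zakynthinou (2020) do. The bound for a finite maximum is standard (Massart (2000)). The recursion is the finite case of the chaining of Dudley (1967), applied with uniform entropy as in Pollard (1982). Chaining for a selected function on a double sample appears in Audibert and Bousquet (2007), Zhou et al. (2022), and Chu and Raginsky (2023). The decomposition of the estimator and the conditioning on the training sample are those of ZvdL. Our contribution is to reduce their general theorem to this finite calculation.

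The article proceeds as follows. Section 2 defines the estimator. Section 3 states and proves the theorem and discusses its conditions. Section 4 treats the additive causal effect, and section 5 the iterative estimator. Section 6 concludes, and the Appendix proves the one lemma.

## 2 The cross-validated TMLE.

Let $O_1,\ldots,O_n$ be i.i.d. with distribution $P_0$ and empirical distribution $P_n$. We write $Pf=\int f\,dP$ and $\|f\|_P=\sqrt{Pf^2}$, and $|\cdot|$ for the Euclidean norm. The target is $\psi_0=\Psi(Q_0)\in\mathbb R^d$. Its canonical gradient is $D^*(Q,g)$, where $g$ is a nuisance parameter with true value $g_0$. Estimators and gradients are jointly measurable in their arguments. Conditions on vector valued functions are read coordinatewise.

Let $B$ be uniform on a fixed number $V$ of splits of $\{1,\ldots,n\}$ into a training and a validation sample, with empirical distributions $P^0_B$ and $P^1_B$. Let $m=m_B$ be the validation sample size. Given initial estimators $\hat Q,\hat g$ and a fluctuation indexed by a Euclidean parameter $\epsilon$, put

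$$Q_B(\epsilon)=\hat Q(P_B^0)(\epsilon),\qquad g_B=\hat g(P^0_B).$$

For a loss function $L$, let $\epsilon_n$ minimize $E_BP^1_BL(Q_B(\epsilon))$, and put $Q_B^*=Q_B(\epsilon_n)$. The one-step CV-TMLE is $\hat\Psi=E_B\Psi(Q^*_B)$. Convergence of the algorithm in one step gives

$$E_BP_B^1D^*(Q^*_B,g_B)=0.\tag{1}$$

The loss function plays no further role.

Let $\hat Q(P_0)$, $\hat g(P_0)$ and $\epsilon_0$ denote the limits of the estimators. The first two may differ from $Q_0$ and $g_0$. Define

$$D_\infty=D^*\big(\hat Q(P_0)(\epsilon_0),\hat g(P_0)\big)\in L^2(P_0),\qquad f_{B,\epsilon}=D^*(Q_B(\epsilon),g_B)-D_\infty.$$

We record three conventions that belong to the setting of ZvdL.

**C1 (balanced splits).** Write $E_BP_B^1=\sum_ip_i\delta_{O_i}$. ZvdL identify this measure with $P_n$. We need only $n\sum_i(p_i-1/n)^2\to0$, which also covers $V$-fold splitting when $V$ does not divide $n$. Computing the variance shows that, for fixed $h\in L^2(P_0)$,

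$$E_BP^1_Bh=P_nh+o_P(1/\sqrt n).$$

Moreover $n/m_B$ is bounded, because $1/(V^2m_B)\le\sum_ip_i^2=(1+o(1))/n$.

**C2 (robustness of the gradient).** As in the proof of ZvdL, $P_0D^*(Q_0,g)=0$ for all $g$.

**C3 (meaning of the limits).** For each split, $\|f_{B,\epsilon_0}\|_{P_0}\to0$ in probability.

Finally, for $Q$ possibly depending on $B$, we abbreviate

$$\Delta(Q)=E_BP_0\{D^*(Q,g_B)-D^*(Q,g_0)\}.$$

## 3 Asymptotics of the one-step estimator

**Definition 1.** *Let $\mathcal F$ be a class of real functions with a square integrable envelope $F$, so that $|f|\le F$ for all $f\in\mathcal F$. Let $N(u)$ be the supremum, over finitely supported distributions $\Lambda$ with $\|F\|_\Lambda>0$, of the least number of $L^2(\Lambda)$-balls of radius $u\|F\|_\Lambda$ that cover $\mathcal F$. Put*

$$Entro(\mathcal F)=\int_0^\infty\sqrt{\log N(u)}\,du .$$

**Lemma 1.** *Let $\mathcal F=\{f_\epsilon:\epsilon\in\mathcal E\}$ have envelope $F$, with $f_\epsilon(o)$ jointly measurable. Let $\hat\epsilon\in\mathcal E$ be a measurable function of $m$ i.i.d. observations from $P_0$ with empirical distribution $P_m$. Then, for any fixed $f\in\mathcal F$,*

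$$E\big|\sqrt m(P_m-P_0)f_{\hat\epsilon}\big|\le46\,Entro(\mathcal F)\,\|F\|_{P_0}+\|f\|_{P_0}.$$

The assumptions and displays in the theorem are numbered as in Theorem 1 of ZvdL.

**Theorem 1.** *Consider the setting of section 2. Suppose*

*A1: $\hat\Psi-\psi_0=-E_BP_0D^*(Q_B^*,g_0)+\rho_n$, where $\rho_n=O_P(|\hat\Psi-\psi_0|^2)$.*

*Then*

$$\hat\Psi-\psi_0=E_B(P^1_B-P_0)D^*(Q_B^*,g_B)+\Delta(Q^*_B)-\Delta(Q_0)+\rho_n.\tag{2}$$

*Suppose also that $\epsilon_n\to\epsilon_0$ in probability, and*

*A2: Let $\epsilon$ range over a set that contains $\epsilon_0$ and, with probability tending to 1, $\epsilon_n$. For each split and each deterministic sequence $\delta_n\downarrow0$, the class $\mathcal F_n=\{f_{B,\epsilon}:|\epsilon-\epsilon_0|<\delta_n\}$ and its envelope $F_n$, both determined by the training sample, satisfy*

$$E\big\{Entro(\mathcal F_n)\,\|F_n\|_{P_0}\big\}\to0 .$$

*Then*

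$$\hat\Psi-\psi_0=(P_n-P_0)D_\infty+\Delta(Q^*_B)-\Delta(Q_0)+\rho_n+o_P(1/\sqrt n).\tag{3}$$

*For the remaining statements let $\hat\Psi$ be consistent (see section 3.1). If $\hat g(P_n)=g_0$, then*

$$\hat\Psi-\psi_0=(P_n-P_0)D^*\big(\hat Q(P_0)(\epsilon_0),g_0\big)+o_P(1/\sqrt n).\tag{4}$$

*If moreover $\hat Q(P_0)(\epsilon_0)=Q_0$, then $\hat\Psi$ is asymptotically efficient:*

$$\hat\Psi-\psi_0=(P_n-P_0)D^*(Q_0,g_0)+o_P(1/\sqrt n).\tag{5}$$

*Suppose instead only that $\hat g(P_0)=g_0$. Let $\tilde Q$ be the limit of $\hat Q(P_n)(\epsilon_n)$, and assume*

*A3: $\Delta(Q_B^*)-\Delta(\tilde Q)=o_P(1/\sqrt n)$.*

*A4: $\Delta(\tilde Q)-\Delta(Q_0)=(P_n-P_0)IC'+o_P(1/\sqrt n)$ for some $IC'\in L^2_0(P_0)$. (If $\tilde Q=Q_0$, this holds with $IC'=0$.)*

*Then $\hat\Psi$ is asymptotically linear:*

$$\hat\Psi-\psi_0=(P_n-P_0)\big\{D^*\big(\hat Q(P_0)(\epsilon_0),g_0\big)+IC'\big\}+o_P(1/\sqrt n).$$

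**Proof of Theorem 1:**

By the definitions of $\rho_n$ and $\Delta$,

$$\hat\Psi-\psi_0=-E_BP_0D^*(Q^*_B,g_B)+\Delta(Q_B^*)+\rho_n.$$

Adding (1) and subtracting $\Delta(Q_0)$, which is zero by C2, gives (2).

Choose $\delta_n\downarrow0$ so slowly that the index set $\mathcal E_n$ of $\mathcal F_n$ contains $\epsilon_n$ with probability tending to 1. Fix a split and condition on its training sample. Then $\mathcal F_n$ is fixed and $\epsilon_n$ is a function of the validation sample. Apply Lemma 1 to $\epsilon_n$, reset to $\epsilon_0$ when it falls outside $\mathcal E_n$. By Markov's inequality, for each coordinate and each $\eta>0$,

$$\Pr\big(\sqrt m\,|(P^1_B-P_0)f_{B,\epsilon_n}|>\eta\big)\le\Pr(\epsilon_n\notin\mathcal E_n)+E\min\Big\{1,\frac{46\,Entro(\mathcal F_n)\|F_n\|_{P_0}+\|f_{B,\epsilon_0}\|_{P_0}}{\eta}\Big\}.$$

This tends to zero by A2 and C3. Since there are $V$ splits and $n/m$ is bounded, the first term of (2) equals $E_B(P^1_B-P_0)D_\infty+o_P(1/\sqrt n)$. Now C1 gives (3).

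In each remaining case, $\Delta(Q^*_B)-\Delta(Q_0)=(P_n-P_0)IC'+o_P(1/\sqrt n)$. This holds with $IC'=0$ if $\hat g(P_n)=g_0$, and otherwise it is the sum of A3 and A4. Hence (3) gives $\hat\Psi-\psi_0=O_P(1/\sqrt n)+\rho_n$. By A1 and consistency, $\rho_n=o_P(|\hat\Psi-\psi_0|)$. It follows that $\hat\Psi-\psi_0=O_P(1/\sqrt n)$, and so $\rho_n=O_P(1/n)$. Substitution in (3) gives the last three claims. □

### 3.1 Remarks on the conditions of Theorem 1

**The limits.** ZvdL do not specify the sense in which the estimators converge, and C3 supplies one. Their maximal inequality needs a multiple of $1+Entro$ in place of $Entro$, as a class with a single nonconstant function shows. If A2 is read with $1+Entro$, then both C3 and the requirement that the index set contain $\epsilon_0$ can be dropped. Indeed, any fixed member of $\mathcal F_n$ can replace $f_{B,\epsilon_0}$ in the proof, and its norm is at most $\|F_n\|_{P_0}$. Thus the proof covers both readings of A2.

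**A1 and consistency.** Our statement differs from the printed one in two further places. First, ZvdL state A1 for a single $Q$, but their proof uses it for the average over splits, which is the form above. Second, their proof discards $O_P(|\hat\Psi-\psi_0|^2)$, which presupposes consistency.

Neither change excludes a case in which their conclusions are true. Our proofs of (2) and (3) use only the definition of $\rho_n$. So their equation (2), which has $O_P(|\hat\Psi-\psi_0|^2)$ in place of $\rho_n$, holds *if and only if* our A1 holds. Likewise, each asymptotic linearity claim implies consistency. When $\rho_n=0$, as for the additive causal effect, consistency need not be assumed.

Neither change can be avoided, either. Take the nonparametric model on $[0,3]$, with $P_0$ the Bernoulli$(1/2)$ distribution and no nuisance parameter $g$. Let $Q=\mu$ be the mean, and put

$$\Psi(\mu)=\mu^2,\qquad D^*(\mu)=2\mu(O-\mu),\qquad L(\mu)=(O-\mu)^2.$$

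For initial values $\mu\le3/4$ use the fluctuation $\mu(\epsilon)=(1+\epsilon)\mu$, $-1\le\epsilon\le3$. The derivative of the loss at $\epsilon=0$ is $-D^*(\mu)$. The printed form of A1 holds, since

$$|\Psi(\mu)-\psi_0+P_0D^*(\mu)|=(\mu-\tfrac12)^2\le4(\Psi(\mu)-\psi_0)^2.$$

*Consistency is needed.* Take the initial estimator $0$ and $\epsilon_n=0$. Then $D^*$ vanishes at the fit, and every other assumption holds. But $\hat\Psi-\psi_0=-1/4$, so (4) fails.

*The averaged form of A1 is needed.* Take two equal folds and $a_n=n^{-1/8}/4$. Let the initial estimator be $\mu_B=\frac12\pm a_n$, with the sign given by the parity of the number of ones in the training sample. Then $1+\epsilon_n=E_B(\mu_BP^1_BO)/E_B\mu_B^2$, equation (1) holds, $\epsilon_n\to0$ in probability, and $\hat\Psi$ is consistent. The members of $\mathcal F_n$ are affine in $O$ with coefficients $O(a_n+\delta_n)$. With a constant envelope of that order we have $N(u)=O(u^{-2})$ for $u\le 1$, so A2 and C3 hold. With probability $1/2$ the two signs differ, and then

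$$\hat\Psi-\psi_0=\frac{\{E_B(\mu_BP^1_BO)\}^2}{E_B\mu_B^2}-\frac14=-\frac{a_n^2}{1+4a_n^2}+O_P(1/\sqrt n).$$

This has order $n^{-1/4}$, so (4) fails again.

### 3.2 The case in which only one component is targeted

Theorem 2 of ZvdL fluctuates only the first component of $Q=(Q_1,Q_2)$ and estimates $Q_2$ on the validation sample. There $D^*=D^{*\prime}+D_3^*$, where $D^{*\prime}$ does not involve $Q_2$. Their condition A2 and the score equation for $Q_1$ together give (1).

The first and last paragraphs of our proof do not use the form of $Q_B^*$. The second paragraph applies to $D^{*\prime}$, for which they assume the entropy condition (their A4). For $D_3^*$ they assume directly that the corresponding term is negligible (their A3). Their Theorem 2 follows, read as in section 3.1.

## 4 Application to the additive causal effect

When the fluctuation is smooth and one-dimensional, an integral can replace even Lemma 1. Let $O=(W,A,Y)$ with $A$ binary and $Y$ bounded. Put $\bar Q_0(A,W)=E_0(Y\mid A,W)$ and $g_0(a\mid W)=P_0(A=a\mid W)>0$. The target is $\psi_0=E_0\{\bar Q_0(1,W)-\bar Q_0(0,W)\}$.

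With $H_g=(2A-1)/g(A\mid W)$, the training sample fit $\bar Q_B$ is fluctuated as

$$\bar Q_B(\epsilon)=\phi\big(\phi^{-1}(\bar Q_B)+\epsilon H_{g_B}\big).$$

Here $\phi(x)=x$ for the squared error loss, and $\phi(x)=1/(1+e^{-x})$ for the quasi-log-likelihood loss. Define

$$\xi_{B,\epsilon}=H_{g_B}\{Y-\bar Q_B(\epsilon)(A,W)\},\qquad U_{B,\epsilon}=\xi_{B,\epsilon}+\bar Q_B(\epsilon)(1,W)-\bar Q_B(\epsilon)(0,W).$$

Define $\xi_{\infty,\epsilon}$ and $U_{\infty,\epsilon}$ in the same way from limits $\bar Q_\infty,g_\infty$. The selector $\epsilon_n$ is a zero of $S_n(\epsilon)=E_BP^1_B\xi_{B,\epsilon}$. The CV-TMLE averages over the validation distribution of $W$, and therefore equals $\hat\Psi=E_BP^1_BU_{B,\epsilon_n}$.

**Theorem 2.** *Assume C1, and suppose that:*

1. *$g_B(1\mid W)$ takes values in a fixed compact subset of $(0,1)$, and $\phi^{-1}(\bar Q_B)$ in a fixed bounded interval;*
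2. *for each split and $a=0,1$, the functions $g_B(a\mid W)$ and $\bar Q_B(a,W)$ converge to their limits in $L^2(P_0)$, in probability;*
3. *$S(\epsilon)=P_0\xi_{\infty,\epsilon}$ has a zero $\epsilon_0$.*

*Then $\hat\Psi-\psi_0=(P_n-P_0)U_{\infty,\epsilon_0}+R_n+o_P(1/\sqrt n)$, where*

$$R_n=E_BP_0\big\{(H_{g_B}-H_{g_0})(\bar Q_0-\bar Q_B(\epsilon_n))\big\}.$$

**Proof of Theorem 2:**

For bounded $h(A,W)$ we have $P_0H_{g_0}h=P_0\{h(1,W)-h(0,W)\}$. Taking $h=\bar Q_0-\bar Q_B(\epsilon_n)$ gives

$$\hat\Psi-\psi_0=E_B(P^1_B-P_0)U_{B,\epsilon_n}+R_n.$$

Write $G_B=\sqrt m(P^1_B-P_0)$. For fixed $\epsilon$, both $\xi_{B,\epsilon}$ and $U_{B,\epsilon}$ are Lipschitz in the three fitted values $g_B(1\mid W)$, $\bar Q_B(0,W)$, $\bar Q_B(1,W)$, and so converge in $L^2(P_0)$. Chebyshev's inequality given the training sample yields $S_n(\epsilon)\to S(\epsilon)$ and $G_B(U_{B,\epsilon_0}-U_{\infty,\epsilon_0})\to0$ in probability.

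Both $S_n$ and $S$ are strictly decreasing, because $\partial_\epsilon\xi=-H^2\phi'<0$. For each $\eta>0$ we thus have $S_n(\epsilon_0-\eta)>0>S_n(\epsilon_0+\eta)$ with probability tending to 1, so $\epsilon_n\to\epsilon_0$ in probability. Hence, for some $\delta_n\downarrow0$ and with probability tending to 1,

$$|G_B(U_{B,\epsilon_n}-U_{B,\epsilon_0})|\le\int_{\epsilon_0-\delta_n}^{\epsilon_0+\delta_n}|G_B\,\partial_\epsilon U_{B,\epsilon}|\,d\epsilon .$$

The derivative is uniformly bounded and is fixed given the training sample, so the right side has expectation $O(\delta_n)$. Now apply C1. □

This is the expansion for which Theorems 3 and 4 of ZvdL use their Lemmas 3–13. The monotonicity argument for $\epsilon_n$ is the standard one (van der Vaart (1998), Lemma 5.10).

In a randomized trial with $g_B=g_0$ we have $R_n=0$. If both limits are correct, then $\epsilon_0=0$ and $U_{\infty,0}-\psi_0$ is the efficient influence curve. In that case $\hat\Psi$ is efficient as soon as $R_n=o_P(1/\sqrt n)$.

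## 5 The iterative cross-validated TMLE.

Theorem 5 of ZvdL allows several updates, whose number is at most some $k_0$ with probability tending to 1. It assumes (1) up to an error $o_P(1/\sqrt n)$. It also assumes convergence and A2 for the vector of successive fluctuation parameters, padded to length $k_0$.

Take this vector as $\epsilon_n$. The proof of Theorem 1 allows $\epsilon_n$ to be any statistic, so it applies unchanged, with the error in (1) added to (2). This proves their Theorem 5, again read as in section 3.1.

## 6 Concluding remarks.

The theorem for the CV-TMLE requires control of one selected function per split, and doubling the validation sample makes this a finite problem. We keep a finite chaining step because A2 gives no continuity in $\epsilon$. For the smooth fluctuations of section 4, second moments are enough.

## 7 Appendix

**Proof of Lemma 1:** Write $G=\sqrt m(P_m-P_0)$. Since $E|Gf|\le\|f\|_{P_0}$, it suffices to bound $E|G(f_{\hat\epsilon}-f)|$. For a finite set $S\subset\mathbb R^m$ put

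$$w(S)=2^{-m}\sum_{\sigma\in\{\pm1\}^m}\max_{s\in S}\langle\sigma,s\rangle.$$

If $S$ has at most $M$ elements, each of length at most $r$, then Jensen's inequality gives $e^{\lambda w(S)}\le\sum_{s\in S}\prod_i\cosh(\lambda s_i)\le Me^{\lambda^2r^2/2}$. Optimizing over $\lambda>0$,

$$w(S)\le r\sqrt{2\log M}.\tag{6}$$

*Reduction to a finite set.* Draw $2m$ independent observations $O_i^{+},O_i^{-}$ from $P_0$. For $\sigma\in\{\pm1\}^m$, let $h_\sigma\in\mathcal F$ be the function that $\hat\epsilon$ selects from the sample $O^\sigma=(O_i^{\sigma_i})_{i\le m}$. Put

$$x(h)=m^{-1/2}\big(h(O_i^+)-h(O_i^-)\big)_{i\le m},\qquad T=\{x(f)\}\cup\{x(h_\sigma):\sigma\in\{\pm1\}^m\}.$$

For each fixed $\sigma$ the samples $O^\sigma$ and $O^{-\sigma}$ are independent. So the conditional expectation of $\langle\sigma,x(h_\sigma)-x(f)\rangle$ given $O^\sigma$ is $G(f_{\hat\epsilon}-f)$, computed on the sample $O^\sigma$. By Jensen's inequality,

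$$E|G(f_{\hat\epsilon}-f)|\le E\Big\{\max_{t\in T}\langle\sigma,t\rangle+\max_{t\in T}\langle-\sigma,t\rangle\Big\}.$$

Averaging over $\sigma$ bounds the left side by $2Ew(T)$.

*Bound for the finite set.* Fix the $2m$ observations, let $\Lambda$ be their empirical distribution, and put $a=\|F\|_\Lambda$. Then $|x(h)-x(h')|\le2\|h-h'\|_\Lambda$. If $a=0$, then $w(T)=0$, so let $a>0$.

For $k\ge1$, cover $\mathcal F$ by at most $N(2^{-k})$ balls of radius $2^{-k}a$. From each ball whose image under $x$ meets $T$, keep one point of $T$ in that image. This gives a set $T_k\subset T$ of at most $N(2^{-k})$ points such that every point of $T$ is within $4a2^{-k}$ of $T_k$. The set $T_0=\{x(f)\}$ has the same approximation property for $k=0$.

Each point of $T_k$ is thus a point of $T_{k-1}$ plus a vector of length at most $8a2^{-k}$. Applying (6) to these vectors,

$$w(T_k)\le w(T_{k-1})+8a2^{-k}\sqrt{2\log N(2^{-k})}.$$

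Here $w(T_0)=0$, and $T_k=T$ for large $k$ because $T$ is finite. Since $N$ is nonincreasing,

$$w(T)\le8\sqrt2\,a\sum_{k\ge1}2^{-k}\sqrt{\log N(2^{-k})}\le16\sqrt2\,a\,Entro(\mathcal F).$$

Finally, $Ea\le\sqrt{E\Lambda F^2}=\|F\|_{P_0}$ and $32\sqrt2<46$. □
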